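\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp Almost Everywhere Smoothness of Marginal Functions with Applications to Nonlinear and Bilevel Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much smoothness an optimal value function inherits from its data at almost every parameter. The problems have $m$ decision variables, and their costs and constraints are semialgebraic functions and sets composed with arbitrary $C^k$ mappings, $k>m$. Under the basic constraint qualification and level-boundedness, the marginal function has almost everywhere a Taylor expansion of every order below $k^2/(km+k-m)$, with a matching expansion of its subgradients. This exponent is optimal, and it depends neither on the number of parameters nor on the number of constraints. For nonlinear programs under the Mangasarian--Fromovitz condition we obtain an Alexandrov-type theorem: the value function is twice differentiable almost everywhere if the data are $C^{2m}$, and it need not be if they are $C^{2m-1}$. We also give exact formulas for regular subgradients at almost all parameters and expansions of optimistic and pessimistic bilevel value functions.\\[1ex]
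{\small {\bf Keywords}: Variational analysis, marginal functions, regular subgradients, Alexandrov theorem, semialgebraic approximation, bilevel programming}
\end{abstract}

\section{Introduction}\label{sec:1}

This paper concerns the {\em marginal function} and the {\em solution mapping}
\begin{equation}\label{mu}
\mu(x):=\inf\big\{\ph(x,y)\;\big|\;y\in G(x)\big\},\qquad
M(x):=\big\{y\in G(x)\;\big|\;\ph(x,y)=\mu(x)\big\}
\end{equation}
of a problem with parameter $x\in\R^n$ and decision variable $y\in\R^m$, where $n,m\ge1$. The data have the composite form
\begin{equation}\label{data}
\ph(x,y)=\Phi\big(F(x,y)\big),\qquad G(x)=\big\{y\in\R^m\;\big|\;g(x,y)\in K\big\}.
\end{equation}
Here $F\colon\R^{n+m}\to\R^p$ and $g\colon\R^{n+m}\to\R^q$ are arbitrary $C^k$ mappings, $\Phi\colon\R^p\to\R$ is locally Lipschitzian and semialgebraic, and $K\subset\R^q$ is closed and semialgebraic. The model covers nonlinear, semidefinite, and complementarity constraints, as well as costs built from maxima, norms, and eigenvalues.

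Sensitivity analysis at a {\em prescribed} parameter needs assumptions that are hard to verify. Hai, Lara, and Mordukhovich \cite{HLM}, continuing \cite{MNY}, calculate the regular and singular regular subdifferentials of $\mu$ when $G$ is nearly-isolated calm or $M$ has an upper Lipschitzian selection. Their Example~4.3 shows that the formulas can hold without either property. This leads to the question of what smoothness of the data gives by itself at a {\em typical} parameter, at first order and beyond.

Under the Mangasarian--Fromovitz constraint qualification (MFCQ) and a compactness assumption, $\mu$ is locally Lipschitzian \cite{GD}, and so it is differentiable almost everywhere (a.e.). Apart from the convex case, the higher-order results known to us rely on one of three structures.
\begin{itemize}
\item If the cost is $C^2$ and the feasible set is fixed, or is given by $C^2$ constraints with linearly independent active gradients, then $\mu$ is locally semiconcave. Alexandrov's theorem \cite{Alex} then makes it twice differentiable a.e.; see \cite[Theorems~10.33 and 13.51]{RW}. Finer properties of maxima of smooth families over fixed sets were studied by Yomdin \cite{Y86,YC}.
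\item If the parameters include all shifts of the constraints and all tilts of the cost, then Sard's theorem makes almost every problem nondegenerate \cite{SR}. See \cite{JHHZ} for a recent discussion of such regularity conditions in bilevel programming.
\item If all the data are semialgebraic or definable, then $\mu$ is piecewise smooth; see \cite{BPT,DIL} for sensitivity results in this setting.
\end{itemize}
None of these applies to a general smooth program whose constraints move with $x$. Such a program may have nonunique solutions and multipliers at every parameter, and its value function need not be semiconcave.

We answer the question for the whole class \eqref{data}. The answer is the exponent
\begin{equation}\label{sigma}
\sigma(k,m):=\frac{k^2}{km+k-m},\qquad k\ge m.
\end{equation}
For $k>m$, the function $\mu$ has a.e.\ a Taylor expansion of every order $s<\sigma(k,m)$ (Theorem~\ref{main}). For every $s>\sigma(k,m)$ this can fail on a set of positive measure (Theorem~\ref{sharp}). Thus, for an integer $r\ge2$, differentiability of order $r$ a.e.\ is guaranteed {\em exactly when} $k\ge r(m+1)$. For standard nonlinear programs with smooth costs, the exact threshold for twice differentiability is $k=2m$ (Theorem~\ref{nlp}).

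The idea of replacing smooth data by Taylor polynomials on small cubes and then using semialgebraic geometry is Yomdin's \cite{Y83,YC}. Our two main additions are an estimate for the {\em gradient} of a marginal function under $C^1$ perturbations of polynomial data, and a counting argument for minima of many functions that are semialgebraic only up to a small Lipschitzian error. The latter plays the role of Sharir's bound for lower envelopes \cite{Sharir}, which does not allow such errors. The counterexamples build on Whitney's construction \cite{Whitney}.

Section~\ref{sec:2} fixes the assumptions and lists the known tools. Section~\ref{sec:3} reduces the problem to a fixed feasible set and derives exact subgradient formulas a.e. Section~\ref{sec:4} contains the approximation estimates. Section~\ref{sec:5} proves the smoothness theorem and its sharpness. Section~\ref{sec:6} treats nonlinear and bilevel programs, and Section~\ref{sec:7} records what remains open.

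\section{Preliminaries and Basic Definitions}\label{sec:2}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,\rho)$ for an open ball, $d(\cdot,S)$ for the distance to $S$, and $|S|$ for Lebesgue measure. The least Lipschitz constant of $u$ on $S$ is $\Lip(u;S)$. {\em Cubes} are closed and parallel to the axes. For $b\in\mathbb N$, the {\em $b$-subcubes} of a cube $Q\subset\R^n$ are the $b^n$ equal cubes into which $Q$ divides.

As in \cite{HLM,RW}, the symbols $\widehat\partial,\widehat N,\widehat D^*$ denote the regular subdifferential, normal cone, and coderivative, and $\partial,N,D^*$ denote their limiting versions. The singular regular subdifferential $\widehat\partial^\infty\mu(x)$ consists of those $x^*$ for which $(x^*,0)$ is a regular normal to the epigraph of $\mu$ at $(x,\mu(x))$.

We impose two assumptions on \eqref{data}.
\begin{description}
\item[(A1)] If $y\in G(x)$, $\xi\in N(g(x,y);K)$, and $\nabla g(x,y)^*\xi=0$, then $\xi=0$.
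\item[(A2)] For every bounded $U\subset\R^n$ and every $\alpha\in\R$, the set of those $y$ that satisfy $y\in G(x)$ and $\ph(x,y)\le\alpha$ for some $x\in U$ is bounded.
\end{description}
The derivative in (A1) is taken in {\em both} variables. For smooth inequality constraints, (A1) is the qualification condition of \cite[Lemma~6.5]{HLM}, and it is weaker than MFCQ in $y$. By (A2), the set $M(x)$ is nonempty and compact for all $x\in\dom\mu=\dom G$.

\begin{definition}[\bf pointwise smoothness]\label{def:smooth}
Let $u$ be finite near $x\in\R^n$.
\begin{description}
\item[(i)] For a real number $s>1$, the function $u$ is {\em smooth of order $s$ at $x$} if there is a polynomial $P$ with $P(x)=u(x)$ and
\[
\Lip\big(u-P;\B(x,\rho)\big)=O(\rho^{s-1})\quad\text{as }\rho\downarrow0.
\]
\item[(ii)] For $r\in\mathbb N$, the function $u$ is {\em $r$ times differentiable at $x$} if there is a polynomial $P$ with $(u-P)(x+h)=o(\|h\|^r)$.
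\end{description}
\end{definition}

Property (i) yields $(u-P)(x+h)=O(\|h\|^s)$, and hence (ii) for all $r<s$. It also implies that every regular, limiting, or Clarke subgradient of $u$ at $x+h$ equals $\nabla P(x+h)+O(\|h\|^{s-1})$.

For $y\in G(x)$, with all the data evaluated at $(x,y)$, put
\[
\Lambda(x,y):=\big\{\nabla_xF^*\lambda+\nabla_xg^*\xi\;\big|\;\lambda\in\partial\Phi(F),\ \xi\in N(g;K),\ \nabla_yF^*\lambda+\nabla_yg^*\xi=0\big\}.
\]
If $y\in M(x)$ and $x^*\in\widehat\partial\mu(x)$, then $(x^*,0)$ is a regular subgradient at $(x,y)$ of the sum of $\ph$ and the indicator function of $\gph G$. Under (A1), the standard sum and chain rules \cite[6.14, 10.6, 10.9]{RW} give $N((x,y);\gph G)\subset\nabla g^*N(g;K)$ and
\begin{equation}\label{upper}
\widehat\partial\mu(x)\subset\bigcup_{(x^*,y^*)\in\partial\ph(x,y)}\big[x^*+D^*G(x,y)(y^*)\big]\subset\Lambda(x,y),\qquad y\in M(x).
\end{equation}

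A semialgebraic set has {\em complexity at most $D$} if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The complexity of a mapping is that of its graph. We use the following facts; see \cite{vdD} for the first two. The bounds in them {\em do not depend on the coefficients} of the polynomials.
\begin{description}
\item[(S1)] A set defined from sets of bounded complexity by a fixed first-order formula has bounded complexity. It meets every line in a bounded number of points and intervals. For each $j$, a semialgebraic function on $\R^n$ is $C^j$ around almost every point.
\item[(S2)] A set-valued mapping of bounded complexity has a selection of bounded complexity on its domain. If this domain lies in $\R$, then up to finitely many points it is a union of boundedly many open intervals on which all coordinates of the selection are $C^1$ and monotone.
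\item[(S3)] There are finite partitions of $\R^p$ and of $K$ into $C^k$ submanifolds, called strata, with the following property. Differences of elements of $\partial\Phi(w)$, respectively elements of $N(w;K)$, are normal at $w$ to the stratum containing $w$. This follows from the projection formula of \cite{BDLS}.
\item[(S4)] If $c$ is a locally Lipschitzian curve in $\R^p$, then for a.e.\ $t$ we have $(\Phi\circ c)'(t)=\langle\lambda,\dot c(t)\rangle$ for all $\lambda\in\partial\Phi(c(t))$; see \cite[Theorem~5.8]{DDKL}.
\end{description}

\begin{lemma}[\bf counting subcubes]\label{count}
Let $E$ be a subset of complexity at most $D$ of a cube $Q\subset\R^n$. There is $C=C(n,D)$ such that, for every $b$, at most $Cb^{n-1}$ of the $b$-subcubes meet both $E$ and $Q\setminus E$. Consequently, at most $Cb^{n-1}+b^n|E|/|Q|$ of them meet $E$.
\end{lemma}

\begin{proof}
Rescale $Q$ to the unit cube. A subcube meeting both sets contains a zero of the product of the nonzero polynomials that define $E$. By \cite{Wongkew}, the points of $Q$ within distance $\sqrt n/b$ of this zero set have measure at most $C/b$. This proves the first assertion. Any other subcube meeting $E$ is contained in $E$.
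\end{proof}

\section{Exact Subgradient Formulas at Almost All Parameters}\label{sec:3}

The first-order theory needs only the classical Sard theorem: the critical values of a $C^k$ mapping from a $d$-dimensional manifold to $\R^n$ form a null set if $k\ge\max\{1,d-n+1\}$.

\begin{lemma}[\bf singular multipliers]\label{sard}
Let $H$ be a $C^k$ mapping from $\R^n\times\R^m$ to a Euclidean space, $k\ge m$, and let $S$ be a $C^k$ submanifold of that space. Then for a.e.\ $x$, all $y$ with $H(x,y)\in S$, and all $\zeta$ normal to $S$ at $H(x,y)$, we have
\[
\nabla_yH(x,y)^*\zeta=0\ \Longrightarrow\ \nabla_xH(x,y)^*\zeta=0.
\]
\end{lemma}

\begin{proof}
Cover $S$ by countably many open sets in each of which it is the zero set of a $C^k$ submersion $c$. Fix one of them and put $h:=c\circ H$. Where the implication fails, the rank $r$ of $\nabla h$ exceeds the rank of $\nabla_yh$; in particular, $r\ge1$. Choose $r$ components $h_I$ with independent gradients at such a point. The point lies on the $C^k$ manifold
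\[
Z_I:=\big\{h_I=0,\ \operatorname{rank}\nabla h_I=r\big\}
\]
of dimension $n+m-r\le n+m-1$. Since $\nabla_yh_I$ has rank less than $r$, this manifold has a nonzero normal of the form $(x^*,0)$ there. Hence $x$ is a critical value of the projection $Z_I\to\R^n$. Apply Sard's theorem to each of the countably many manifolds $Z_I$.
\end{proof}

\begin{lemma}[\bf reduction to a fixed feasible set]\label{reduce}
Assume {\rm(A1)}, {\rm(A2)}, and $k\ge m$. Then almost every $\bar x\in\dom\mu$ has the following properties.
\begin{description}
\item[(i)] For all $y\in G(\bar x)$, the set $\Lambda(\bar x,y)$ has at most one element, and
\begin{equation}\label{pcq}
\big[\xi\in N(g(\bar x,y);K),\ \nabla_yg(\bar x,y)^*\xi=0\big]\Longrightarrow\xi=0.
\end{equation}
\item[(ii)] Each neighborhood of $M(\bar x)$ contains $M(x)$ for all $x$ near $\bar x$. Moreover, there are a cube $X$ centered at $\bar x$, a finite union of cubes $Y\subset\R^m$, and $c>0$ such that
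\begin{equation}\label{pen}
\mu(x)=\min_{y\in Y}\big[\ph(x,y)+c\,d(g(x,y),K)\big]\quad\text{for all }x\in X.
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{sard} to $H=(F,g)$ and to all products of the strata in (S3), and take $\bar x$ outside the resulting null set. The difference of two pairs $(\lambda,\xi)$ from the definition of $\Lambda(\bar x,y)$ is normal to such a product and is annihilated by $\nabla_yH^*$. Hence both pairs give the same element of $\Lambda(\bar x,y)$. Taking $\zeta=(0,\xi)$ and using (A1), we get \eqref{pcq}.

To verify (ii), let $\bar y\in M(\bar x)$. By \eqref{pcq} and the coderivative criterion \cite[9.43, 9.44]{RW}, the mapping $(x,y)\mapsto(x,g(x,y))-(\{0\}\times K)$ is metrically regular at $(\bar x,\bar y)$ for $(\bar x,0)$. Thus for some $\kappa>0$,
\[
d(y,G(x))\le\kappa\,d(g(x,y),K)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y).
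\]
By compactness, this holds with a single $\kappa$ on a set $X\times Y$ of the required form with $M(\bar x)\subset\operatorname{int}Y$. For $x\in X$, the projections of points of $Y$ to $G(x)$ lie in a fixed ball containing $Y$. Let $L>0$ be a Lipschitz constant of all $\ph(x,\cdot)$, $x\in X$, on this ball, and put $c:=L\kappa$. The right-hand side $u(x)$ of \eqref{pen} is continuous and satisfies $u\ge\mu$ and $u(\bar x)=\mu(\bar x)$.

It follows that $\limsup_{x\to\bar x}\mu(x)\le\mu(\bar x)$. By (A2), any points $y_j\in M(x_j)$ with $x_j\to\bar x$ form a bounded sequence, and its cluster points lie in $M(\bar x)$. This proves the first claim in (ii). After shrinking $X$ we have $\emptyset\ne M(x)\subset Y$ on $X$, and so $u\le\mu$ there.
\end{proof}

As a consequence, the formulas of \cite[Theorem~4.1]{HLM} hold a.e.\ without calmness or selection assumptions.

\begin{theorem}[\bf exact formulas]\label{first}
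Assume {\rm(A1)}, {\rm(A2)}, and $k\ge m$. For a.e.\ $x\in\dom\mu$ and every $y\in M(x)$, we have
\[
\widehat\partial\mu(x)=\{\nabla\mu(x)\}=\Lambda(x,y),\qquad
\widehat\partial^\infty\mu(x)=\widehat D^*G(x,y)(0)=\{0\}.
\]
If in addition $\ph$ is differentiable at $(x,y)$, then
\[
\widehat\partial\mu(x)=\nabla_x\ph(x,y)+\widehat D^*G(x,y)\big(\nabla_y\ph(x,y)\big).
\]
\end{theorem}

\begin{proof}
By \eqref{pen} and Rademacher's theorem, for a.e.\ $x\in\dom\mu$ the function $\mu$ is Lipschitzian around $x$ and differentiable at $x$. The first set in \eqref{upper} is then $\{\nabla\mu(x)\}$, while the last one has at most one element. The singular formula follows from the Lipschitz property, \eqref{pcq}, and $N((x,y);\gph G)\subset\nabla g^*N(g;K)$. If $\ph$ is differentiable at $(x,y)$, then $(\nabla\mu(x),0)-\nabla\ph(x,y)\in\widehat N((x,y);\gph G)$. This gives ``$\subset$'' in the last formula, whose right-hand side lies in $\Lambda(x,y)$ by \eqref{upper}.
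\end{proof}

\begin{remark}[\bf role of the assumptions]
For $m\ge2$, Whitney \cite{Whitney} constructed $h\in C^{m-1}(\R^m)$ that is nonconstant on an arc of critical points. Modify $h$ outside a large ball to make it coercive, and take $\ph=0$ and $G(x)=\{y\mid x-h(y)=0\}$. For all $x$ in an interval we get $\widehat\partial^\infty\mu(x)=\{0\}$, whereas $\widehat D^*G(x,y)(0)=\R$ for some $y\in M(x)$. Thus $k\ge m$ is needed. Assumption (A1) cannot be dropped either. The graph of any continuous function on $\R$ is the zero set of some $g\in C^\infty(\R^2)$, and for $\ph(x,y)=y$ and $K=\{0\}$ that function is $\mu$.
\end{remark}

\section{Semialgebraic Estimates for Marginal Functions}\label{sec:4}

The penalized cost in \eqref{pen} is again a locally Lipschitzian semialgebraic function of a $C^k$ mapping. It therefore suffices to study
\begin{equation}\label{core}
u(x):=\min_{y\in Y}\Phi\big(F(x,y)\big),\qquad x\in X,
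\end{equation}
where $X$ is a cube, $Y$ is a finite union of cubes, and $F$ is $C^k$ around $X\times Y$ with $k>m$. Composing $\Phi$ with the projection onto a large ball, we may assume that it has a global Lipschitz constant $L$. In this section, $C$ denotes constants that depend only on the data of \eqref{core}. It is essential that they {\em do not depend on $b$}.

\begin{definition}[\bf models and tame functions]
A {\em model} is a function $\nu(x)=\min_{y\in R}\Phi(P(x,y))$ on $\R^n$, where $R\subset\R^m$ is a cube and $P$ is a polynomial mapping of degree less than $k$. Given $\eta>0$, a function $v$ is {\em $\eta$-tame} on a cube $Q$ if $\Lip(v-\nu;Q)\le\eta$ for some model $\nu$.
\end{definition}

Models are locally Lipschitzian, and their complexity is uniformly bounded by (S1). If several functions are $\eta$-tame on $Q$ with the same model, then so is their minimum.

Uniform closeness of two marginal functions does not by itself control their gradients. The next lemma provides this control away from a thin set.

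\begin{lemma}[\bf stability of gradients]\label{stab}
Let $Q\subset X$ and $R\subset Y$ be cubes with sides at most $\theta$, and let $\gamma$ be the side of $Q$. For every $b$, the function $u_R(x):=\min_{y\in R}\Phi(F(x,y))$ is $(Cb\theta^k/\gamma)$-tame on all but at most $Cb^{n-1}$ of the $b$-subcubes of $Q$.
\end{lemma}

\begin{proof}
Let $P$ be the Taylor polynomial of $F$ of degree $k-1$ at a point of $Q\times R$, and let $\nu$ be the model given by $P$ and $R$. Rescale $Q$ to $[0,1]^n$ and $R$ to $[0,1]^m$. In the new variables,
\[
\|F-P\|\le\tau\ \text{ and }\ \|\nabla F-\nabla P\|\le\tau\ \text{ on }Q\times R,\quad\text{where }\tau:=C\theta^k.
\]
In particular, $|u_R-\nu|\le L\tau$ on $Q$. Let $S$ be the set of all $(x,y,z,\lambda)\in Q\times R\times\R^p\times\R^p$ such that
\begin{gather*}
\|z\|\le\tau,\qquad\lambda\in\partial\Phi\big(P(x,y)+z\big),\qquad\big|\Phi\big(P(x,y)+z\big)-\nu(x)\big|\le L\tau,\\
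|\langle\lambda,\partial_{y_l}P(x,y)\rangle|\le L\tau\ \text{ for every }l\text{ with }0<y_l<1.
\end{gather*}
Suppose that $u_R$ is differentiable at $x\in\operatorname{int}Q$, and let $y\in R$ be a minimizer. By \eqref{upper} for the constraint $y\in R$, there is $\lambda\in\partial\Phi(F(x,y))$ with $\nabla u_R(x)=\nabla_xF^*\lambda$ and $-\nabla_yF^*\lambda\in N(y;R)$. Put $z:=(F-P)(x,y)$. Since $\|\lambda\|\le L$, we get
\begin{equation}\label{inS}
(x,y,z,\lambda)\in S\quad\text{and}\quad\|\nabla u_R(x)-\nabla_xP(x,y)^*\lambda\|\le L\tau.
\end{equation}

Let $E_i^\pm$ consist of the points $x\in Q$ where $\nu$ is differentiable and
\[
\pm\big(\langle\lambda,\partial_{x_i}P(x,y)\rangle-\partial_i\nu(x)\big)>b\tau\quad\text{for some }(y,z,\lambda)\text{ with }(x,y,z,\lambda)\in S.
\]
These sets have bounded complexity, because $P$, $\tau$, and $b$ enter only through coefficients. We claim that $|E_i^\pm|\le C/b$.

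Fix a line $x(t)=x_0+te_i$. By (S2), we can select corresponding triples $(y(t),z(t),\lambda(t))$ for all $t$ with $x(t)\in E_i^\pm$. Up to finitely many points, these $t$ fill at most $C$ open intervals on which all coordinates of the selection are $C^1$ and monotone. On such an interval $I$, the function
\[
w(t):=\Phi\big(P(x(t),y(t))+z(t)\big)-\nu(x(t))
\]
is locally Lipschitzian and $|w|\le L\tau$. By (S4), for a.e.\ $t\in I$,
\[
\dot w=\langle\lambda,\partial_{x_i}P\rangle-\partial_i\nu+\sum_{l=1}^m\langle\lambda,\partial_{y_l}P\rangle\dot y_l+\langle\lambda,\dot z\rangle.
\]
If $\dot y_l(t)\ne0$, then $0<y_l(t)<1$. Therefore
\[
\pm\dot w\ge b\tau-L\tau\sum_{l=1}^m|\dot y_l|-L\sum_{j=1}^p|\dot z_j|.
\]
By monotonicity, each $y_l$ has variation at most $1$ on $I$, and each $z_j$ has variation at most $2\tau$. Integration over compact subintervals of $I$ gives $b\tau|I|\le L\tau(2+m+2p)$. The claim now follows from Fubini's theorem.

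By Lemma~\ref{count}, at most $Cb^{n-1}$ subcubes meet one of the sets $E_i^\pm$. On any other subcube, \eqref{inS} yields $\|\nabla u_R-\nabla\nu\|\le(\sqrt n\,b+L)\tau$ a.e. Returning to the original variables divides this bound by $\gamma$.
\end{proof}

\begin{lemma}[\bf crossings of tame functions]\label{cross}
Let $v_1,v_2$ be $\eta$-tame on a cube $Q$ with models $\nu_1,\nu_2$. For every $b$, all but at most $Cb^{n-1}$ of the $b$-subcubes $W$ of $Q$ have the following property: if $v_1-v_2$ has a zero in $W$, then $\Lip(v_1-\nu_2;W)\le C\eta$.
\end{lemma}

\begin{proof}
Put $w:=v_1-v_2$ and $\nu:=\nu_1-\nu_2$, so that $\|\nabla w-\nabla\nu\|\le2\eta$ a.e. The points of $Q$ where $\nu$ is differentiable are covered by the sets
\[
E_0:=\big\{\|\nabla\nu\|_\infty\le4\eta\big\},\qquad E_i^\pm:=\big\{\pm\partial_i\nu=\|\nabla\nu\|_\infty>4\eta\big\},
\]
which have bounded complexity. Discard the subcubes that meet both one of these sets and its complement. By Lemma~\ref{count}, there are at most $Cb^{n-1}$ of them. Each remaining subcube lies in one of the sets. If $W\subset E_0$, then $\Lip(v_1-\nu_2;W)\le(1+4\sqrt n)\eta$.

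By symmetry, it remains to count the subcubes in $E_1^+$ that contain a zero of $w$. In each of the $b^{n-1}$ columns parallel to $e_1$, group the subcubes contained in $E_1^+$ into maximal runs of consecutive cubes. A run either reaches the end of its column or is followed by a discarded cube. Hence there are at most $Cb^{n-1}$ runs in total.

Each run is a box on which, a.e., $\partial_1w>2\eta$ and $|\partial_jw|\le3\partial_1w$ for all $j$. So $w$ strictly increases on this box in every direction $h$ with $h_1>3\sum_{j>1}|h_j|$. The first coordinates of two zeros in a run thus differ by at most $3(n-1)$ side lengths of a subcube. Therefore only a bounded number of cubes in each run contain a zero.
\end{proof}

We now pass to the minimum of $N$ functions $u_R$. Comparing all pairs would cost a factor $N^2$, which is too much. The following argument reduces the cost essentially to $N$.

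\begin{theorem}[\bf approximation by one model on most cubes]\label{approx}
For every $\ve>0$ there are an integer $b\ge2$ and a constant $C_\ve$ with the following property. Let $Q\subset X$ be a cube of side $\ell\le1$, and let $T=b^J$ with $J\in\mathbb N$. Then the function $u$ from \eqref{core} is $(C_\ve T^\ve\ell^{k-1})$-tame on all but at most
\[
C_\ve\,\ell^{-m}\,T^{\,n-1+m/k+\ve}
\]
of the $T$-subcubes of $Q$.
\end{theorem}

\begin{proof}
Let $C_0\ge1$ serve as the constant in Lemmas~\ref{stab} and \ref{cross}. Put $A:=C_0+1$, choose $b$ with $b^\ve\ge A$, and set
\[
B:=b^n2^{b^n},\qquad\delta:=\ell T^{-1/k},\qquad\eta_t:=A^tb\,\ell^{k-1}.
\]
Write $Y$ as a union of $N\le C\delta^{-m}$ cubes $R$ of side at most $\delta$. Then $u=\min_Ru_R$. The choice of $\delta$ ensures that
\begin{equation}\label{scale}
\max\{\gamma,\delta\}^k/\gamma\le\ell^{k-1}\quad\text{whenever }\ell/T\le\gamma\le\ell.
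\end{equation}

\noindent$\bullet$ {\em Step~1: lists.} Call the $b^t$-subcubes of $Q$ the cubes of {\em generation} $t$, and call the $b$-subcubes of a cube its {\em children}. To certain cubes $W$ of generation $t\le J$ we attach a finite list of functions whose minimum on $W$ is $u$. Each entry is labeled either {\em raw}, in which case it is one of the $u_R$, or {\em tame}, in which case it is $\eta_t$-tame on $W$. The cube $Q$ receives the $N$ raw entries $u_R$.

A cube with a list is {\em terminal} if the list has no raw entries and at most $B$ tame ones. If a cube $W$ of generation $t<J$ has a list and is not terminal, its children receive lists as follows.

Each raw entry is passed to every child. By Lemma~\ref{stab} and \eqref{scale}, it is $\eta_{t+1}$-tame on all but at most $C_0b^{n-1}$ children, and on those where it is, we relabel it as tame.

The {\em pattern} of a tame entry $v$ is the set of children in which $v=u$ at some point. We do not pass $v$ to children outside its pattern. For each pattern $\pi$ that occurs, choose one entry $v_\pi$ with this pattern, and let $\nu_\pi$ be its model. If $v$ has pattern $\pi$ and $W'\in\pi$, then $v-v_\pi$ takes both a nonpositive and a nonnegative value on $W'$, so it has a zero there. Lemma~\ref{cross} gives
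\begin{equation}\label{merge}
\Lip(v-\nu_\pi;W')\le\eta_{t+1}
\end{equation}
for all $W'\in\pi$ with at most $C_0b^{n-1}$ exceptions. To the exceptional children we pass $v$ unchanged. In each child $W'\in\pi$, we replace all entries of pattern $\pi$ that satisfy \eqref{merge} by their minimum, which is a single $\eta_{t+1}$-tame entry. The minimum of each new list is still $u$. The children of $W$ receive at most $B$ merged entries in total.

\smallskip
\noindent$\bullet$ {\em Step~2: counting entries.} Let $U_t$ and $V_t$ be the total numbers of raw and tame entries in generation $t$. At most $U_t+V_t/B$ cubes of this generation have a list and are not terminal. Hence $U_{t+1}\le C_0b^{n-1}U_t$ and
\[
V_{t+1}\le b^nU_t+C_0b^{n-1}V_t+B\,(U_t+V_t/B)\le Ab^{n-1}V_t+2BU_t.
\]
The numbers $Z_t:=V_t+2BU_t$ therefore satisfy $Z_{t+1}\le Ab^{n-1}Z_t$. Since lists are nonempty, the number of cubes of generation $t$ with a list is at most
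\[
Z_t\le2BN\,(Ab^{n-1})^t.
\]

\noindent$\bullet$ {\em Step~3: the last generation.} Declare all cubes of generation $J$ with a list to be bad. Every other cube of generation $J$ lies in a terminal cube $W$ of some generation $t<J$. Apply Lemma~\ref{cross}, with $b^{J-t}$ in place of $b$, to all ordered pairs of entries of $W$. Declare the exceptional subcubes bad; there are at most $C_0B^2b^{(J-t)(n-1)}$ of them.

On a remaining subcube of $W$, the function $u$ is the minimum of the entries that equal $u$ somewhere in it. The difference of any two such entries has a zero there. Thus they are all $\eta_J$-tame with one common model, and so is $u$. The total number of bad cubes is at most
\[
\sum_{t=0}^JC_0B^2b^{(J-t)(n-1)}Z_t\le4C_0B^3NA^JT^{n-1}.
\]
It remains to recall that $A^J\le T^\ve$ and $N\le C\ell^{-m}T^{m/k}$.
\end{proof}

The last lemma of this section replaces models by polynomials.

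\begin{lemma}[\bf polynomial approximation of models]\label{poly}
For every $d\in\mathbb N$ there is a constant $C_d$ with the following property. Let $\nu$ be a model with $\Lip(\nu;W)\le L_0$ on a cube $W$ of side $\gamma$, where $L_0>0$, and let $0<\omega<1$. For all $x\in W$ outside a set of measure at most $C_d\,\omega|W|$, we have $\B(x,\omega^2\gamma)\subset W$ and
\[
\Lip\big(\nu-P;\B(x,\omega^2\gamma)\big)\le C_dL_0\,\omega^{d-1}
\]
for some polynomial $P$ of degree at most $d$.
\end{lemma}

\begin{proof}
Rescaling preserves complexity, so assume $\gamma=L_0=1$. Fix finitely many unit vectors $e$ such that the operators $\partial_e^{d+1}$ span all partial derivatives of order $d+1$. Let $E_0$ be the null set of points of $W$ around which $\nu$ is not $C^{d+1}$, and put
\[
E_e:=\big\{x\in W\setminus E_0\;\big|\;|\partial_e^{d+1}\nu(x)|>\omega^{-d-1}\big\}.
\]
A line parallel to $e$ meets $E_e$ in at most $C_d$ points and intervals. Within such an interval, a finite difference of $\nu$ of order $d+1$ and step $h$ has absolute value at least $(h/\omega)^{d+1}$ by the mean value theorem. It is also at most $2^{d+1}\sqrt n$. So each interval has length at most $C_d\omega$, and the union $E$ of $E_0$ and all $E_e$ has measure at most $C_d\omega$.

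By Lemma~\ref{count} with $b=\lceil1/\omega\rceil$, the points of $W$ within distance $\omega$ of $E$ or of the boundary of $W$ have measure at most $C_d\omega$. At any other point $x$, the Taylor polynomial $P$ of $\nu$ of degree $d$ satisfies $\|\nabla(\nu-P)\|\le C_d\,\omega^{-d-1}\omega^{2d}$ on $\B(x,\omega^2)$.
\end{proof}

\section{Sharp Smoothness of Marginal Functions}\label{sec:5}

We can now prove the main result.

\begin{theorem}[\bf smoothness almost everywhere]\label{main}
Assume {\rm(A1)}, {\rm(A2)}, and $k>m$. At almost every $x\in\dom\mu$, the marginal function $\mu$ is smooth of every order $s$ with
\[
1<s<\sigma(k,m)=\frac{k^2}{km+k-m}.
\]
The same holds for every function of the form \eqref{core} at almost every $x\in X$.
\end{theorem}

\begin{proof}
By Lemma~\ref{reduce}, the interiors of countably many cubes on which \eqref{pen} holds cover almost all of $\dom\mu$. So it suffices to treat \eqref{core} with $X=[0,1]^n$. It also suffices to consider one noninteger $s\in(1,\sigma(k,m))$, since we can then let $s$ increase to $\sigma(k,m)$ along a sequence.

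The number $a_*:=(k-m)/(km)$ satisfies
\[
a_*m+\frac mk=1,\qquad\frac{a_*(k-1)}{1+a_*}=\sigma(k,m)-1.
\]
Hence we can choose $a\in(0,a_*)$ and $\ve>0$, and then an integer $d>s$, such that with $\beta:=1+a+2\ve$,
\begin{equation}\label{param}
am+\frac mk+\ve<1,\qquad a(k-1)-\ve\ge(s-1)\beta,\qquad\ve(d-1)\ge(s-1)\beta.
\end{equation}
Constants may now depend on these choices. Take $b$ from Theorem~\ref{approx}. For $J\in\mathbb N$, put
\[
T:=b^J,\qquad\ell:=1/\lceil T^a\rceil,\qquad\omega:=T^{-\ve},\qquad\rho_J:=\tfrac12T^{-\beta}\le\omega^2\ell/T.
\]

Divide $X$ into cubes of side $\ell$ and apply Theorem~\ref{approx} to each of them. The exceptional cubes of side $\ell/T$ have total measure at most $CT^{am+m/k+\ve-1}$. On every other cube of side $\ell/T$, the function $u$ is $C\rho_J^{s-1}$-tame by \eqref{param}. Since $u$ is Lipschitzian, the models have uniformly bounded Lipschitz constants on these cubes. Apply Lemma~\ref{poly} to each of them. For all $x\in X$ outside a set of measure at most $C(T^{am+m/k+\ve-1}+T^{-\ve})$, we obtain a polynomial $P_J$ of degree at most $d$ such that
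\begin{equation}\label{camp}
\Lip\big(u-P_J;\B(x,\rho_J)\big)\le C\rho_J^{s-1}.
\end{equation}
These measures are summable in $J$. By the Borel--Cantelli lemma, a.e.\ $x$ satisfies \eqref{camp} for all large $J$.

Fix such a point $x$. We finish with the usual argument of Campanato \cite{Camp}. Write $P_J(x+h)=\sum_\alpha c_{J,\alpha}h^\alpha$. The ratio $\rho_{J+1}/\rho_J$ is constant. So \eqref{camp} and the equivalence of norms on polynomials of degree at most $d$, taken modulo constants, give
\[
|c_{J+1,\alpha}-c_{J,\alpha}|\le C\rho_J^{s-|\alpha|},\qquad1\le|\alpha|\le d.
\]
If $|\alpha|<s$, then $c_{J,\alpha}$ converges to some $c_\alpha$, and $c_{J,\alpha}-c_\alpha=O(\rho_J^{s-|\alpha|})$. If $|\alpha|>s$, summation gives $c_{J,\alpha}=O(\rho_J^{s-|\alpha|})$. Define
\[
P(x+h):=u(x)+\sum_{1\le|\alpha|<s}c_\alpha h^\alpha.
\]
Then $\Lip(P_J-P;\B(x,\rho_J))=O(\rho_J^{s-1})$. Together with \eqref{camp}, this gives the estimate of Definition~\ref{def:smooth}(i) for the radii $\rho_J$, and hence for all small radii.
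\end{proof}

The exponent cannot be improved, even for one parameter, a fixed feasible set, and a cost that is the maximum of two $C^k$ functions.

\begin{theorem}[\bf optimality of the exponent]\label{sharp}
Let $k\ge m$ and $s>\sigma(k,m)$. There are $h\in C^k(\R\times\R^m)$ and $f\in C^k(\R^m)$ such that the function
\[
\mu(x):=\min_{y\in[0,1]^m}\big[\,|h(x,y)|-f(y)\big]
\]
vanishes on a set $Z\subset[0,1]$ with $|Z|\ge1/2$ and satisfies
\begin{equation}\label{dips}
\liminf_{x'\to x}\frac{\mu(x')}{|x'-x|^s}=-\infty\quad\text{for all }x\in Z.
\end{equation}
Consequently, for a.e.\ $x\in Z$ no polynomial $P$ satisfies $(\mu-P)(x')=O(|x'-x|^s)$ as $x'\to x$.
\end{theorem}

\begin{proof}
For $\theta=1/2$, the inequality
\begin{equation}\label{theta}
\theta^k>\big(2^{m/k-m}\theta\big)^s
\end{equation}
is equivalent to $s>\sigma(k,m)$. Fix $\theta\in(0,1/2)$ for which it still holds, and put $\kappa:=2^{m/k}\theta<1$.

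\smallskip
\noindent$\bullet$ {\em Step~1: a function with many plateaus.} Choose disjoint cubes $R_0,\dots,R_{2^m-1}$ of side $\theta$ in $(0,1)^m$. Take $C^\infty$ functions $\chi,\widetilde\chi,\zeta$ with compact support in $(0,1)^m$ such that $\chi=i$ and $\widetilde\chi=1$ on each $R_i$, while $0\le\zeta\le1$ and $\max\zeta=1$. Iterating the homotheties of $[0,1]^m$ onto the $R_i$ produces cubes $R_w$ of side $\theta^{|w|}$, indexed by finite words $w$. Let $\chi_w$ and $\zeta_w$ be the copies of $\chi$ and $\zeta$ carried to $R_w$. For $J\in\mathbb N$, put
\[
T:=2^{mJ},\qquad\ell:=\kappa^J,\qquad\rho_J:=\ell/T,\qquad B_J:=\sum_{t=0}^{J-1}2^{-m(t+1)}\sum_{|w|=t}\chi_w.
\]
Note that $\ell^k/T=\theta^{kJ}$. The function $B_J$ is constant on each $R_w$ with $|w|=J$, and these constants are exactly $0,1/T,\dots,(T-1)/T$. For $1\le j\le k$ we have $2^{-m}\theta^{-j}\le\kappa^{-j}$, and so
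\[
\|\nabla^jB_J\|\le C\sum_{t<J}(2^{-m}\theta^{-j})^t\le C\ell^{-j}.
\]

\noindent$\bullet$ {\em Step~2: narrow dips at one scale.} Define
\[
h_J(x,y):=\ell^k\,\widetilde\chi(y)\sin\pi\Big(\frac x\ell-B_J(y)\Big),\qquad
f_J(y):=\frac{\theta^{kJ}}{10J^2}\sum_{|w|=J}\zeta_w(y).
\]
By Step~1 and the chain rule, the $C^k$ norms of $h_J$ and $f_J$ are bounded independently of $J$. Put $\mu_J(x):=\min_{y\in[0,1]^m}[\,|h_J(x,y)|-f_J(y)]$. Both functions vanish when $y$ is on the boundary of the cube, so $\mu_J\le0$.

If $\mu_J(x)<0$, then a minimizer lies in some $R_w$ with $|w|=J$. Hence $|\sin\pi(x/\ell-i/T)|<1/(10J^2T)$ for some integer $i$. Since $|\sin\pi t|\ge2d(t,\mathbb Z)$, we get
\begin{equation}\label{narrow}
\mu_J(x)<0\ \Longrightarrow\ d(x,\rho_J\mathbb Z)<\frac{\rho_J}{20J^2}.
\end{equation}
If $x\in\rho_J\mathbb Z$, then $h_J(x,\cdot)$ vanishes on one of these cubes $R_w$. Thus
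\begin{equation}\label{deep}
\mu_J(x)=-\frac{\theta^{kJ}}{10J^2}\quad\text{for all }x\in\rho_J\mathbb Z.
\end{equation}

\noindent$\bullet$ {\em Step~3: all scales together.} Choose disjoint cubes $Y_J\subset[0,1]^m$ of side $1/(4J^2)$. Carry $h_J$ and $f_J$ to $Y_J$ by a homothety in $y$, and multiply them by $J^{-2k-2}$. The resulting functions have $C^k$ norms $O(J^{-2})$, so their sums $h$ and $f$ are $C^k$. Since the supports for different $J$ are disjoint, $\mu=\inf_JJ^{-2k-2}\mu_J$.

By \eqref{narrow}, the set $Z:=\{x\in[0,1]\mid\mu(x)=0\}$ satisfies
\[
|Z|\ge1-\sum_{J=1}^\infty\Big(\frac1{\rho_J}+2\Big)\frac{\rho_J}{10J^2}\ge1-\frac{3}{10}\cdot\frac{\pi^2}{6}>\frac12.
\]
Given $x\in Z$, choose $x_J\in\rho_J\mathbb Z$ with $|x_J-x|\le\rho_J$. By \eqref{deep}, $\mu(x_J)\le-J^{-2k-4}\theta^{kJ}/10$. Since $\rho_J=(2^{m/k-m}\theta)^J$, inequality \eqref{theta} yields \eqref{dips}.

Finally, let $x$ be a nonisolated point of $Z$, and suppose that $(\mu-P)(x')=O(|x'-x|^s)$. Then $P(x')=O(|x'-x|^s)$ along $Z$. As $P$ is a polynomial in one variable, this bound holds for all $x'\to x$. It then holds for $\mu$ as well, contradicting \eqref{dips}.
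\end{proof}

\begin{corollary}[\bf exact differentiability thresholds]\label{threshold}
Let $r\ge2$ be an integer. The marginal functions of all $C^k$ problems \eqref{data} satisfying {\rm(A1)} and {\rm(A2)} are $r$ times differentiable a.e.\ on their domains if and only if $k\ge r(m+1)$. In particular, $C^\infty$ data yield Taylor expansions of all orders at almost every parameter.
\end{corollary}

\begin{proof}
If $k\ge r(m+1)$, then $\sigma(k,m)>k/(m+1)\ge r$, and Theorem~\ref{main} applies. If $k=r(m+1)-1$, then $k^2-r(km+k-m)=1-r<0$. So Theorem~\ref{sharp} applies with $s=r$. Its example has the form \eqref{data} with $g(x,y)=y$ and $K=[0,1]^m$, and it satisfies (A1) and (A2). It also covers all smaller $k$ and, after adding dummy parameters, all $n$.
\end{proof}

\section{Applications to Nonlinear and Bilevel Programming}\label{sec:6}

Consider first the standard parametric program
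\begin{equation}\label{NLP}
\min_{y\in\R^m}\ph(x,y)\quad\text{subject to}\quad g_i(x,y)\le0,\ \ i=1,\dots,q,
\end{equation}
where $\ph$ and all $g_i$ are $C^k$. Here the threshold of Corollary~\ref{threshold} can be lowered. Interior solutions give semiconcavity, and the boundary of the feasible set has dimension $m-1$.

\begin{theorem}[\bf Alexandrov theorem for nonlinear programs]\label{nlp}
Let $m\ge2$.
\begin{description}
\item[(i)] If \eqref{NLP} satisfies {\rm(A1)} and {\rm(A2)} and $k\ge2m$, then $\mu$ is twice differentiable at almost every point of $\dom\mu$.
\item[(ii)] There is a program \eqref{NLP} with $C^{2m-1}$ data that satisfies {\rm(A2)} and MFCQ in $y$ at all feasible points, and whose value function fails to be twice differentiable on a set of positive measure.
\end{description}
\end{theorem}

\begin{proof}
To verify (i), it suffices to work near a point $\bar x$ with the properties in Lemma~\ref{reduce}. Then $\mu$ is continuous near $\bar x$, and \eqref{pcq} is MFCQ in $y$.

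\smallskip
\noindent$\bullet$ {\em Step~1: boundary solutions.} Let $\bar y\in M(\bar x)$ have a nonempty set $I$ of active indices. Rotate the coordinates $y=(y',y_m)$ so that $\partial_{y_m}g_i(\bar x,\bar y)<0$ for all $i\in I$. By the implicit function theorem, there are a cube $X$ around $\bar x$, a box $Y'\times Y''$ around $\bar y$ with $Y'$ a cube, and $C^k$ functions $f_i(x,y')\in Y''$, $i\in I$, with the following properties on $X\times Y'\times Y''$. The constraints with $i\notin I$ are negative, and for $i\in I$ the function $g_i$ has the sign of $f_i-y_m$. Put
\[
\beta_{\bar y}(x):=\min_{y'\in Y'}\ph\big(x,y',\max_{j\in I}f_j(x,y')\big)\ge\mu(x).
\]
If $L$ is a Lipschitz constant of $\ph$ on $X\times Y'\times Y''$, the function being minimized equals
\[
\min_{i\in I}\Big[\ph(x,y',f_i)+L\big(\max_{j\in I}f_j-f_i\big)\Big].
\]
Thus $\beta_{\bar y}$ has the form \eqref{core} with $m-1$ decision variables. Since $\sigma(k,m-1)>k/m\ge2$, it is twice differentiable a.e.\ by Theorem~\ref{main}.

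If no constraint is active at $\bar y$, choose $X$ and a box around $\bar y$ on which all constraints are negative. Cover $M(\bar x)$ by the interiors of finitely many boxes of these two kinds, and shrink $X$ so that they cover $M(x)$ for all $x\in X$. Let $\beta_1,\dots,\beta_N$ be the corresponding functions $\beta_{\bar y}$. Add a constant $\beta_0>\max_X\mu$, and put $\beta:=\min_j\beta_j\ge\mu$.

\smallskip
\noindent$\bullet$ {\em Step~2: the open set $\Omega:=\{x\in\operatorname{int}X\mid\mu(x)<\beta(x)\}$.} If $x\in\Omega$ and $y\in M(x)$, then no constraint is active at $(x,y)$. Hence $\mu\le\ph(\cdot,y)$ near $x$, with equality at $x$. The Hessians of these majorants are uniformly bounded.

We use an elementary fact. Suppose that a continuous function on an open convex set is locally touched from above, at each point, by a $C^2$ function whose Hessian has norm at most $2c$. Then the function becomes concave after subtracting $c\|\cdot\|^2$. So $\mu$ is locally semiconcave on $\Omega$, and Alexandrov's theorem makes it twice differentiable a.e.\ in $\Omega$.

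\smallskip
\noindent$\bullet$ {\em Step~3: the set $Z:=\{x\in\operatorname{int}X\mid\mu(x)=\beta(x)\}$.} For a.e.\ $x\in Z$, all $\beta_j$ are twice differentiable at $x$, and $x$ is a density point of each set $\{\mu=\beta_j\}$ that contains it. Fix such a point. The functions $\beta_j$ with $\beta_j(x)=\mu(x)$ agree on a set of density one at $x$. They therefore have the same quadratic Taylor polynomial $P$, and $(\beta-P)(x+h)=o(\|h\|^2)$.

Fix $\ve\in(0,1)$. For small $\rho$ we have $|\beta-P|<\ve\rho^2$ on $\B(x,2\rho)$. On this ball, put
\[
v:=\min\{\mu-P,\,-\ve\rho^2\}.
\]
Points where $v<-\ve\rho^2$ belong to $\Omega$. At all other points, $v$ is touched from above by a constant. By Step~2, the function $v-c\|\cdot\|^2$ is concave on the ball, with $c$ independent of $\ve$ and $\rho$. Moreover, $v=-\ve\rho^2$ at points of $Z$.

Since $Z$ has density one at $x$, for small $\rho$ every $x'\in\B(x,\rho)$ is the midpoint of two points $x'\pm h\in Z$ with $\|h\|\le\ve\rho$. Concavity gives $v(x')\ge-\ve\rho^2-c\ve^2\rho^2$. Hence
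\[
-(1+c)\ve\rho^2\le\mu-P\le\beta-P\le\ve\rho^2\quad\text{on }\B(x,\rho),
\]
which completes the proof of (i).

\smallskip
For (ii), the computation in Corollary~\ref{threshold} gives $\sigma(2m-1,m-1)<2$. Take $h$ and $f$ from Theorem~\ref{sharp} with $m-1$ variables, $k=2m-1$, and $s=2$. The program
\[
\min y_m\quad\text{subject to}\quad\pm h(x,y')-f(y')\le y_m,\quad0\le y_l\le1\ \ (l=1,\dots,m-1)
\]
has the value function of that theorem. It satisfies (A2). To check MFCQ, move $y'$ toward the center of the cube and increase $y_m$ fast enough.
\end{proof}

We turn to bilevel programming. Let \eqref{data} describe the lower-level problem, and let $M_v(x)$ be its solution set when the cost is tilted to $\ph(x,y)-\langle v,y\rangle$. The constraints are not perturbed. For an upper-level cost $\psi$ of class $C^1$, the {\em optimistic} and {\em pessimistic} value functions are
\[
\vartheta^o_v(x):=\min_{y\in M_v(x)}\psi(x,y),\qquad\vartheta^p_v(x):=\max_{y\in M_v(x)}\psi(x,y).
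\]

\begin{corollary}[\bf expansions in bilevel programming]\label{bilevel}
Assume {\rm(A1)}, let $G$ be locally bounded, and let $k>m$ and $1<s<\sigma(k,m)$. For a.e.\ $v\in\R^m$ and a.e.\ $x\in\dom G$, there is a polynomial mapping $\Pi$ such that $M_v(x)=\{\Pi(x)\}$, the sets $M_v(x')$ are nonempty near $x$, and
\begin{equation}\label{sol}
\sup_{y\in M_v(x')}\|y-\Pi(x')\|=O(\|x'-x\|^{s-1}).
\end{equation}
Both $\vartheta^o_v(x')$ and $\vartheta^p_v(x')$ then equal $\psi(x',\Pi(x'))+O(\|x'-x\|^{s-1})$. In particular, if $k\ge2m+2$, then for a.e.\ $v$ and a.e.\ $x\in\dom G$ every selection of $M_v$ is differentiable at $x$, and $\nabla\vartheta^o_v(x)=\nabla\vartheta^p_v(x)$.
\end{corollary}

\begin{proof}
The tilted problem with parameter $(x,v)$ has the form \eqref{data} and satisfies (A1) and (A2). Let $\widetilde\mu$ be its marginal function. By Theorem~\ref{main} and Fubini's theorem, for a.e.\ $v$ and a.e.\ $x\in\dom G$ it is smooth of order $s$ at $(x,v)$, with some polynomial $P$. In particular, it is finite nearby, so $M_v(x')\ne\emptyset$ for $x'$ near $x$.

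If $y\in M_v(x')$, then $\widetilde\mu(x',v+w)\le\widetilde\mu(x',v)-\langle w,y\rangle$ for all $w$. Subtracting $P$ and letting $w\to0$ along each direction, we get
\[
\|y+\nabla_vP(x',v)\|\le\Lip\big(\widetilde\mu-P;\B((x,v),\rho)\big)\quad\text{for small }\rho>\|x'-x\|.
\]
With $\Pi:=-\nabla_vP(\cdot,v)$, this gives both $M_v(x)=\{\Pi(x)\}$ and \eqref{sol}. The expansions of the value functions follow because $\psi$ is locally Lipschitzian. If $k\ge2m+2$, we can take $s>2$.
\end{proof}

\begin{remark}[\bf discussion of the bilevel result]
For $k\ge2m+2$, Corollary~\ref{bilevel} supplies at almost every parameter the upper Lipschitzian selections assumed in \cite{HLM,MNY}. For $C^\infty$ data it gives expansions of the solutions to every order. It does not use the implicit function theorem for the optimality system, and linear independence of the active gradients may fail at every parameter. The corollary is not an optimality condition, since a particular bilevel minimizer may lie in the exceptional null set.
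\end{remark}

\section{Conclusions}\label{sec:7}

Under the basic constraint qualification and level-boundedness, minimization over $m$ variables turns $C^k$ composite data into a function that is a.e.\ smooth of every order below $k^2/(km+k-m)$, and in general of no order above it. The exact formulas for regular subgradients hold a.e.\ from $k=m$ on. Differentiability of order $r\ge2$ holds a.e.\ from $k=r(m+1)$ on. For standard nonlinear programs, twice differentiability holds a.e.\ from $k=2m$ on. None of these thresholds can be lowered.

Two questions are not settled here. The first is smoothness of the critical order $s=\sigma(k,m)$ itself. The second is the exact threshold for differentiability of order $r\ge3$ in the smaller class \eqref{NLP}. Corollary~\ref{threshold} and the construction in Theorem~\ref{nlp}(ii) place it between $rm$ and $r(m+1)$.

\begin{thebibliography}{99}\small
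\bibitem{Alex} A.~D. Alexandrov, Almost everywhere existence of the second differential of a convex function and some properties of convex surfaces connected with it, {\em Leningrad State Univ. Ann. Math. Ser.} 6 (1939), 3--35.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A.~S. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, {\em SIAM J. Optim.} 18 (2007), 556--572.
\bibitem{BPT} J. Bolte, E. Pauwels and C. Traor\'e, The adjoint state method for parametric definable optimization without smoothness or uniqueness, arXiv:2603.26503 (2026).
\bibitem{Camp} S. Campanato, Propriet\`a di una famiglia di spazi funzionali, {\em Ann. Scuola Norm. Sup. Pisa} 18 (1964), 137--160.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J.~D. Lee, Stochastic subgradient method converges on tame functions, {\em Found. Comput. Math.} 20 (2020), 119--154.
\bibitem{vdD} L. van den Dries, {\em Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
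\bibitem{DIL} D. Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis, Generic minimizing behavior in semialgebraic optimization, {\em SIAM J. Optim.} 26 (2016), 513--534.
\bibitem{GD} J. Gauvin and F. Dubeau, Differential properties of the marginal function in mathematical programming, {\em Math. Programming Stud.} 19 (1982), 101--119.
\bibitem{HLM} L.~P. Hai, F. Lara and B.~S. Mordukhovich, Regular subgradients of marginal functions with applications to calculus and bilevel programming, arXiv:2405.20737 (2024).
\bibitem{JHHZ} X. Jiang, C. He, M. Hong and S. Zhang, On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem, arXiv:2605.14409 (2026).
\bibitem{MNY} B.~S. Mordukhovich, N.~M. Nam and N.~D. Yen, Subgradients of marginal functions in parametric mathematical programming, {\em Math. Program.} 116 (2009), 369--396.
\bibitem{RW} R.~T. Rockafellar and R.~J-B Wets, {\em Variational Analysis}, Springer, Berlin, 1998.
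\bibitem{Sharir} M. Sharir, Almost tight upper bounds for lower envelopes in higher dimensions, {\em Discrete Comput. Geom.} 12 (1994), 327--345.
\bibitem{SR} J.~E. Spingarn and R.~T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, {\em Math. Oper. Res.} 4 (1979), 425--430.
\bibitem{Whitney} H. Whitney, A function not constant on a connected set of critical points, {\em Duke Math. J.} 1 (1935), 514--517.
\bibitem{Wongkew} R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, {\em Pacific J. Math.} 159 (1993), 177--184.
\bibitem{Y83} Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, {\em Math. Ann.} 264 (1983), 495--515.
\bibitem{Y86} Y. Yomdin, On functions representable as a supremum of a family of smooth functions II, {\em SIAM J. Math. Anal.} 17 (1986), 961--969.
\bibitem{YC} Y. Yomdin and G. Comte, {\em Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, Berlin, 2004.
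\end{thebibliography}

\end{document}
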